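\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\OG}{\mathfrak O}
\newcommand{\SLG}{\mathfrak{SL}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\capa}{cap}

\title{Group Orbit Optimization in the Maximum Norm:\\ A Sharp Exponent for Tensor Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

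\begin{document}
\maketitle

\begin{abstract}
We study how small the largest entry of a real tensor can be made by changing the orthonormal basis of each mode. For fixed order $k\ge2$ and side lengths at most $n$, we prove that it can always be reduced to $(\log n)^{\lfloor k/3\rfloor/2}$ times the root mean square of the entries, up to a factor $O((\log\log n)^{3k})$. Uniformly random rotations achieve only the exponent $k/2$ in the worst case. The exponent $\lfloor k/3\rfloor/2$ is optimal for every $k$, even when arbitrary matrices of determinant one are allowed. For $k=2$ and $k=3$ the iterated logarithm is not needed. As an application, we compare normalization over the special linear group in the maximum norm and in the Frobenius norm, and obtain the same sharp exponent.
\end{abstract}

\section{Introduction}

A data array can be written in many coordinate systems, and its largest entry depends strongly on the choice. That entry fixes the size of the box containing the data, and hence the range that a uniform quantizer must cover. Rotations preserve the root mean square of the entries. It is therefore natural to ask how close to the root mean square a rotation can bring the largest entry.

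Zhou, Zhang and Feng \cite{goo} proposed to normalize data by minimizing an entrywise cost over a group orbit, which they call \emph{Group Orbit Optimization} (GOO). They normalize point clouds with the maximum norm, over the orthogonal and special linear groups. They also extend GOO to tensors, with one matrix acting on each mode. In this paper we combine the two settings. For a real tensor $\T$ of order $k$ we consider
\begin{equation}\label{eq:goo}
\inf_{G_1,\dots,G_k}\ \|\T\times_1G_1\times_2\cdots\times_kG_k\|_\infty ,
\end{equation}
where the $G_i$ are orthogonal, or more generally have determinant $\pm1$.

The usual way to remove large entries is to rotate at random. For side length $n$, this can leave a factor $\sqrt{\log n}$ per mode between the largest entry and the root mean square. We prove that, for fixed $k$ and up to powers of $\log\log n$, optimal rotations leave in the worst case \emph{one factor $\sqrt{\log n}$ for every three modes}. The precise statement is Theorem~\ref{thm:main}, and Table~\ref{tab:exp} lists the first exponents.

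\begin{table}[ht]\centering
\caption{Worst-case exponent of $\log n$ in the ratio of the largest entry to the root mean square}\label{tab:exp}
\begin{tabular}{lcccccccc}
\toprule
Order $k$ &2&3&4&5&6&7&8&9\\
\midrule
Random rotations &1&$3/2$&2&$5/2$&3&$7/2$&4&$9/2$\\
Optimal rotations &0&$1/2$&$1/2$&$1/2$&1&1&1&$3/2$\\
\bottomrule
\end{tabular}
\end{table}

The number three comes from a count of parameters. A rotation has about $n^2/2$ of them. This is comparable to the number of entries of a matrix, but far below that of a third-order tensor. A Gaussian tensor of order three thus keeps a factor $\sqrt{\log n}$ on its whole orbit, and outer products multiply these factors.

The main work is to show that no tensor is much worse than such a product. We first decompose the tensor into matrices and pieces on which random vectors behave well. The matrices may join every pair of modes, and their singular values may occupy many scales. We then construct bases that keep the entries of all these matrices small, while each basis vector still obeys Gaussian moment bounds. The basis vectors are the leaves of a constrained branching random walk.

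Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:goo} states the main theorem, treats matrices and constructs the bases. Section~\ref{sec:tensor} proves the bounds for tensors. Section~\ref{sec:normal} applies them to normalization by the special linear group. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and remaining questions.

\section{Notation}\label{sec:notation}

\subsection{Matrix operation notation}
All spaces are real and Euclidean. We write $\|x\|$ for the length of a vector. The Frobenius norm, the operator norm and the largest absolute entry are $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_\infty$. In a space with an ordered orthonormal basis, $P_t$ is the projection onto the coordinates of index at most $t$, and $\Delta=\operatorname{diag}(1,\frac12,\frac13,\dots)$.

The order $k$ is fixed, and $n$ bounds all side lengths. We put
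\[
\lambda=\log n,\qquad \mu=\log\log n .
\]
Constants in $O(\cdot)$ and $\lesssim$ depend only on $k$ and on exponents declared to be fixed. In all lemmas involving $n$, and in their applications, $n$ is sufficiently large. A quantity is \emph{negligible} if it is eventually smaller than every fixed power of $1/\lambda$. For example, $e^{-c\mu^2}$ is negligible for fixed $c>0$.

\subsection{Tensor operation notation}
As in \cite{goo}, $\prod_i\T G_i$ stands for $\T\times_1G_1\cdots\times_kG_k$. The unfolding of a tensor $S$ along mode $i$ is $S_{(i)}$. If $x$ is a tuple of vectors indexed by modes, then $S(x)$ is the contraction of $S$ with those vectors that belong to its modes. We call $S$ \emph{$\eta$-spread} if $\|S_{(i)}\|_\op\le\eta$ for every mode $i$ of $S$.

For a partition $\cP$ of the modes of $S$ into nonempty blocks, let
\[
\|S\|_\cP=\max\Big\{\Big\langle S,\bigotimes_{B\in\cP}Y_B\Big\rangle:\ \|Y_B\|_F\le1\Big\},
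\qquad
\|S\|_L=\max_\cP\lambda^{|\cP|/2}\|S\|_\cP ,
\]
where $Y_B$ is a tensor on the modes in $B$. Merging blocks cannot decrease $\|S\|_\cP$. In particular, $\|S\|_\cP\le\|S\|_F$.

\subsection{Group notation}
$\OG$ and $\SLG$ denote the real orthogonal and special linear groups. For a nonzero $\T\in\R^{n_1\times\cdots\times n_k}$ and $\mathfrak G\in\{\OG,\SLG\}$, put $N=n_1\cdots n_k$ and
\[
\rms(\T)=\frac{\|\T\|_F}{\sqrt N},\qquad
\Gamma_{\mathfrak G}(\T)=\frac1{\rms(\T)}\inf_{G_i\in\mathfrak G(n_i)}\Big\|\prod_i\T G_i\Big\|_\infty .
\]
Changing the sign of a row of $G_i$ does not affect the cost. Hence determinant $-1$ may be allowed in $\Gamma_\SLG$, and $\Gamma_\SLG\le\Gamma_\OG$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weights of orthogonal bases}
The next lemma turns a bound on average into a uniform bound. It is the pair-rotation argument of \cite{gram}, which goes back to Olevskii \cite{olevskii}.

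\begin{lemma}[Rotating pairs]\label{lem:pairs}
Let $\psi$ be a seminorm on a space of dimension $d$, and let $t>0$. If some orthonormal basis satisfies $\sum_j\psi(e_j)^2\le dt^2$, then some orthonormal basis satisfies $\max_j\psi(u_j)\le3t$.
\end{lemma}
\begin{proof}
Suppose a basis vector $u$ has $\psi(u)=\xi>3t$. Another one, $v$, has $\psi(v)=\zeta\le t$. Put $s=2t/\xi$ and $c=\sqrt{1-s^2}$, and replace $u,v$ by $u'=cu-sv$ and $v'=su+cv$. Then $\psi(v')\le3t$ and
\[
\psi(u')^2\le(c\xi+s\zeta)^2=\xi^2+\zeta^2-(2t-c\zeta)^2\le\xi^2+\zeta^2-t^2 .
\]
Set $v'$ aside and apply induction to the remaining $d-1$ vectors.
\end{proof}

\begin{definition}[weight]
The \emph{weight} of a finite set $X$ of nonzero vectors is $w(X)=\sum_{x\in X}\|x\|^{-2}$.
\end{definition}

\begin{corollary}\label{cor:weight}
If $X_i$ is an orthogonal basis of $\R^{n_i}$ for each $i$, then
\[
\Gamma_\OG(\T)\le\frac{3^k}{\|\T\|_F}\prod_iw(X_i)^{1/2}\ \max_{x_i\in X_i}|\T(x_1,\dots,x_k)| .
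\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:pairs} to the norm whose unit ball is the convex hull of $\pm X_i$. It gives an orthonormal basis inside $3\sqrt{w(X_i)/n_i}$ times that hull. The claim follows by multilinearity.
\end{proof}

For an orthogonal basis $X$ and any matrix $A$ we have $\sum_{x\in X}\|A^\top x\|^2/\|x\|^2=\|A\|_F^2$. Therefore
\begin{equation}\label{eq:parseval}
w\big(\{x\in X:\|A^\top x\|>1/\lambda\}\big)\le\lambda^2\|A\|_F^2 .
\end{equation}

\subsection{Gaussian domination}
Below, $g,g_1,g_2,\dots$ are independent standard Gaussian vectors in the relevant spaces. We use three published inequalities.
\begin{enumerate}
\item[(1)] \v Sid\'ak \cite{sidak}: $\Pr(|\langle a_j,g\rangle|\le t\text{ for all }j)\ge\prod_j\Pr(|\langle a_j,g\rangle|\le t)$.
\item[(2)] Harg\'e \cite{harge}: if $f$ has the law of $g$ conditioned on an origin-symmetric convex set of positive measure, then $\E\Phi(f)\le\E\Phi(g)$ for every convex $\Phi\ge0$.
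\item[(3)] Lata\l a \cite{latala}: if $S$ has order $b$ and $p\ge2$, then
\[
(\E|S(g_1,\dots,g_b)|^p)^{1/p}\le C_b\sum_\cP p^{|\cP|/2}\|S\|_\cP .
\]
\end{enumerate}

\begin{definition}[dominated vector]
A random vector $x$ is \emph{dominated} if $\E\Phi(x)\le\E\Phi(\sqrt2\,g)$ for every convex $\Phi\ge0$.
\end{definition}

In a $d$-dimensional subspace, a uniform vector on the centered sphere of any radius at most $\sqrt d$ is dominated. This follows from Jensen's inequality, since a standard Gaussian vector of that subspace has mean length at least $\sqrt{d/2}$. A \emph{uniform basis} of the subspace is a uniformly random orthonormal basis multiplied by $\sqrt d$. Its weight is one when $d>0$, and its vectors are dominated.

\begin{lemma}[Tail bounds]\label{lem:tails}
Let $x_1,\dots,x_b$, with $b\le k$, be drawn successively, each dominated conditionally on the past. Let $S$ and $E$ be known before any of them is drawn.
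\begin{enumerate}
\item[(i)] If $S$ has order $b$, then for every fixed $C_1$ there is $C$ such that $\Pr(|S(x)|>C\|S\|_L)\le n^{-C_1}$.
\item[(ii)] If $S$ has order at least $b$, then $\|S(x)\|_F\lesssim\mu^b\|S\|_F$ except with negligible probability.
\item[(iii)] If $E$ is a matrix or vector with $\|E\|_F\le1$, then $\Pr(\|E^\top x_1\|>t)\le2e^{-t^2/8}$ for $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\|S(x)\|_F^p$ is convex in each $x_i$. Its expectation can only increase if we replace the $x_i$ by $\sqrt2\,g_i$, from last to first. For (i), use Lata\l a's inequality with $p=\lambda$ and then Markov's inequality. For (ii), apply Lata\l a's inequality to each entry of $S(g)$ and sum the squares with Minkowski's inequality in $L_{p/2}$. This gives $(\E\|S(g)\|_F^p)^{1/p}\lesssim p^{b/2}\|S\|_F$, and we take $p=\mu^2$. Part (iii) follows from $\E e^{\|E^\top x_1\|^2/8}\le\E e^{\|E^\top g\|^2/4}\le\sqrt2$.
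\end{proof}

\section{Group Orbit Optimization in the Maximum Norm}\label{sec:goo}

\subsection{The sharp exponent}

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and put $q=\lfloor k/3\rfloor$. Let $n\ge16$.
\begin{enumerate}
\item[(i)] Every nonzero real tensor $\T$ of order $k$ with side lengths at most $n$ satisfies
\[
\Gamma_\OG(\T)\le C_k(\log n)^{q/2}(\log\log n)^{3k}.
\]
\item[(ii)] For such tensors, $\Gamma_\OG(\T)\le3\sqrt2$ if $k=2$, and $\Gamma_\OG(\T)\le C\sqrt{\log n}$ if $k=3$.
\item[(iii)] For all sufficiently large $n$, some nonzero $\T\in\R^{n\times\cdots\times n}$ of order $k$ satisfies
\[
\Gamma_\OG(\T)\ge\Gamma_\SLG(\T)\ge2^{-q}(\log n)^{q/2}.
\]
\end{enumerate}
\end{theorem}

We treat $k=2$ now. The remaining cases are proved in Section~\ref{sec:tensor}.

\subsection{A single matrix}
Let $M=U\Sigma V^\top$ be the full singular value decomposition of an $n_1\times n_2$ matrix. Let $H\in\OG(n_1)$ be the discrete cosine matrix, whose entries are at most $\sqrt{2/n_1}$ in absolute value. The seminorm $\psi(y)=\|H\Sigma y\|_\infty$ satisfies $\sum_j\psi(e_j)^2\le2\|M\|_F^2/n_1$. Lemma~\ref{lem:pairs} gives $\Gamma_\OG(M)\le3\sqrt2$. In the other direction, Hadamard's determinant inequality gives $\Gamma_\SLG(I_n)\ge1$. This proves the theorem for $k=2$.

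\subsection{Bases from a branching random walk}
The preceding argument assigns different roles to rows and columns. For tensors we must handle matrices between all pairs of modes at once, so we need a construction that can be repeated. The next lemma assumes that its constraint vectors have few distinct initial segments. Its output has the same property, and can therefore supply constraints for later modes.

\begin{lemma}[Branching construction]\label{lem:forest}
Let $\kappa$ and $\kappa'$ be fixed positive powers of $\lambda$, and let $1\le d\le n$. Let $\cA$ be a finite subset of the unit ball of $\R^d$ with $|P_t\cA|\le\kappa't$ for all $t\ge1$. There is a random orthogonal set $Y$ of nonzero vectors with the following properties.
\begin{enumerate}
\item[(a)] $Y$ is listed, possibly with repetitions, as $(y_\omega)_{\omega\in\Omega}$ for a nonrandom set $\Omega$ of size at most $d$. Each $y_\omega$ is dominated, and $\|y_\omega\|^2\le d$.
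\item[(b)] There are nonrandom $\pi_\omega>0$ with $\sum_\omega\pi_\omega\lesssim\mu$ and $\|y\|^{-2}=\sum_{\omega:\,y_\omega=y}\pi_\omega$ for every $y\in Y$.
\item[(c)] $|P_tY|\le\kappa^2\lambda^5t$ for all $t\ge1$.
\item[(d)] With probability $1-o(1)$, uniformly in $d$ and $\cA$, we have $|\langle a,y\rangle|\le\mu$ for all $a\in\cA$ and $y\in Y$, and the projection $\Pi$ onto $Y^\perp$ satisfies $\tr(\Pi\Delta)\le1/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m_0=\lceil\kappa^2\lambda^4\rceil$. If $d<2m_0$, take a uniform basis. There are then $\lambda^{O(1)}$ pairs $(a,y)$, so Lemma~\ref{lem:tails}(iii) gives (d). The other properties are immediate.

Otherwise choose $L$ so that $m=\lfloor d/2^L\rfloor$ lies in $[m_0,2m_0)$. Note that $1\le L\le2\lambda$. For $0\le l<L$, let $V_l$ be spanned by the coordinates with index in $(m2^l,m2^{l+1}]$. Fewer than $2^L$ coordinates lie beyond $m2^L$.

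\emph{Roots.} Take a uniformly random orthonormal basis of the span of the first $m$ coordinates, and divide it into groups as follows. Start with $m_1=m$. While $m_s>\sqrt m$, group $s$ receives $\nu_s=\lfloor m_s/8\rfloor$ vectors, and $m_{s+1}=m_s-\nu_s$. A final group receives the remaining $\nu_s=m_s\le\sqrt m$ vectors. There are $O(\log m)=O(\mu)$ groups, and all but the final one have $\nu_s\ge\sqrt m/9$. Multiply the vectors of group $s$ by $\sqrt{\nu_s}$. These are the nodes of depth $0$. The nodes of the final group are leaves.

\emph{Splitting.} Process the other groups one at a time, and the nodes of each group in order of depth. A node $x$ of depth $l<L$ in group $s$ lies in the span of the first $m2^l$ coordinates and has squared length $r^2=\nu_s2^l$. Put $\cA_l=P_{m2^{l+1}}\cA$. Call $a\in\cA_l$ \emph{frozen} at $x$ if $|\langle a,x\rangle|>\mu/2$.

Let $U$ be the subspace of $V_l$ orthogonal to the frozen vectors and to all increments chosen so far. Draw a standard Gaussian vector $f$ in $U$, conditioned on $|\langle a,f\rangle|\le\mu/2$ for all $a\in\cA_l$. If $\|f\|<r$, then $x$ is a leaf. Otherwise its \emph{increment} is $f'=rf/\|f\|$, and its children are $x\pm f'$. Nodes of depth $L$ are leaves. Let $Y$ be the set of leaves.

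All roots and increments are mutually orthogonal. Thus leaves with different roots are orthogonal. Two leaves with last common ancestor $x$ have inner product $\|x\|^2-\|f'\|^2=0$. Hence $Y$ is orthogonal. By counting, it has the same span as the roots and increments.

\emph{Proof of (a)--(c).} Let $\Omega$ consist of the pairs formed by a root index and a sequence of $L$ signs. Let $y_\omega$ be the leaf reached by following the signs. For a root in group $s$, put $\pi_\omega=1/(\nu_s2^L)$. This gives (b) and the size bounds in (a). The projection $P_{m2^l}y_\omega$ is determined by the root and the first $l$ signs. Hence $|P_tY|\le\max(m,2t)$, which gives (c).

Set $f'=0$ when a node does not split. Then $f'=\theta(f)f$ for an even function $\theta$ with values in $[0,1]$. Conditionally on the past, $f$ is symmetric. For convex $\Phi\ge0$, symmetry, Harg\'e's inequality and Jensen's inequality give
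\[
\E\Phi(\pm f')\le\E\Phi(f)\le\E\Phi(g_{V_l}),
\]
where $g_{V_l}$ is standard Gaussian in $V_l$. Replace the increments along $\omega$ by these Gaussian vectors, from last to first, and then replace the root. The spaces involved are orthogonal, so $y_\omega$ is dominated.

\emph{Proof of (d).} There are $m$ roots, and $|P_m\cA|\le\kappa'm$. By Lemma~\ref{lem:tails}(iii), all roots satisfy $|\langle a,x\rangle|\le\mu$ for all $a\in\cA$, except with negligible probability. The splitting rule preserves these inequalities.

Fix $\omega$ outside the final group and a depth $l<L$. If the path reaches this depth, its node is $P_{m2^l}y_\omega$. By (a), each member of $\cA_l$ is frozen there with negligible probability. Since $|\cA_l|\le2\kappa'mr^2$, Markov's inequality shows that reaching this depth with more than $r^2$ frozen vectors has negligible probability.

Suppose at most $r^2$ vectors are frozen. At most $(m-m_s+\nu_s)2^l$ increments have been chosen in $V_l$, so
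\[
\dim U\ge(m_s-\nu_s)2^l-r^2\ge6r^2 .
\]
A standard Gaussian vector $g$ in $U$ therefore satisfies
\[
\Pr(\|g\|<r)\le e^{r^2/2}\,\E e^{-\|g\|^2/2}\le e^{r^2/2}\,2^{-3r^2}\le e^{-3r^2/2}.
\]
By \v Sid\'ak's inequality, the conditioning event has probability at least $(1-2e^{-\mu^2/8})^{|\cA_l|}\ge e^{-r^2/2}$. The node thus fails to split with probability at most $e^{-r^2}\le e^{-\sqrt m/9}$. Summing over depths, the path stops before depth $L$ with negligible probability, and in particular with probability at most $1/m$.

If no such path stopped early, the increments would span all but at most $\sqrt m\,2^l$ dimensions of $V_l$. The expected number of missing increments in $V_l$ is at most $2^l$. Now $Y^\perp$ is the orthogonal sum of its intersections with the $V_l$ and the span of the coordinates beyond $m2^L$. Consequently
\[
\E\tr(\Pi\Delta)\le\sum_{l<L}\frac{(\sqrt m+1)2^l}{m2^l}+\frac1m\le\frac{3L}{\sqrt m}\le\frac6{\kappa\lambda}.
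\]Markov's inequality completes the proof.
\end{proof}

\section{Group Orbit Optimization on Tensor Data}\label{sec:tensor}

\subsection{Structure of spread tensors}
We reduce a spread tensor to two kinds of tests. Matrix tests will be met through Lemma~\ref{lem:forest}. The remaining tests only require dominated vectors.

\begin{lemma}[Reduction to tests]\label{lem:structure}
For each $2\le b\le k$ there is $K_b\ge1$ with the following property. Let $R$ be a $\lambda^{-K_b}$-spread tensor of order $b$ with $\|R\|_F\le1$. Then there exist
\begin{itemize}
\item a family $\cE$ of at most $\lambda^{O(1)}$ matrices of Frobenius norm one, each on two modes of $R$, and
\item a family $\cF$ of at most $n\lambda^{O(1)}$ tensors, each on a nonempty set of modes of $R$,
\end{itemize}
such that, for every $\alpha\ge1$ and every tuple of vectors $x$, the conditions
\begin{equation}\label{eq:tests}
|E(x)|\le\alpha\quad(E\in\cE),\qquad |S(x)|\le\alpha\|S\|_L\quad(S\in\cF)
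\end{equation}
imply $|R(x)|\lesssim\alpha^b\lambda^{\lfloor b/3\rfloor/2}$.
\end{lemma}

\begin{proof}
We use induction on $b$. For $b=2$ and $R\ne0$, take $\cE=\{R/\|R\|_F\}$. Let $b\ge3$, and in this proof put $q=\lfloor b/3\rfloor$ and $\tau=\lambda^{q/2}$.

Call a partition \emph{special} if one block has size two and all the others have size three. Call it \emph{ordinary} if it has at least two blocks, has no singleton block, and is not special. Every ordinary partition satisfies
\begin{equation}\label{eq:count}
|\cP|+\sum_{B\in\cP}\lfloor|B|/3\rfloor\le2q .
\end{equation}
To see this, let $\delta(s)=2s/3-1-\lfloor s/3\rfloor$. Then $\delta(2)=1/3$, $\delta(3)=0$ and $\delta(s)\ge2/3$ for $s\ge4$. The left side of \eqref{eq:count} equals $2b/3-\sum_B\delta(|B|)$. It is $2q$ if all blocks are triples. Otherwise it is an integer not exceeding $(2b-2)/3\le2q+2/3$.

\emph{Step 1: ordinary partitions.} Start with the residual $R$. Suppose the residual has inner product $c_t>\tau\lambda^{-|\cP_t|/2}$ with a product $\bigotimes_{B\in\cP_t}Y_{t,B}$ of unit tensors, where $\cP_t$ is ordinary. Subtract $c_t$ times this product, and repeat. Each step decreases the squared Frobenius norm by $c_t^2$. After at most $\lambda^b$ steps we obtain
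\begin{equation}\label{eq:greedy}
R=R_0+\sum_tc_t\bigotimes_{B\in\cP_t}Y_{t,B},\qquad\|R_0\|_F^2+\sum_tc_t^2\le1,
\end{equation}
with $\lambda^{|\cP|/2}\|R_0\|_\cP\le\tau$ for all ordinary $\cP$. By \eqref{eq:count},
\begin{equation}\label{eq:cost}
\sum_tc_t\prod_{B\in\cP_t}\lambda^{\lfloor|B|/3\rfloor/2}\le\sum_tc_t\,\tau^2\lambda^{-|\cP_t|/2}\le\tau\sum_tc_t^2\le\tau .
\end{equation}

\emph{Step 2: making the pieces spread.} Put $K=\max(b,K_2,\dots,K_{b-1})$, $\eta=\lambda^{-K}$ and $K_b=K+b+1$. For each mode $i$, collect the left singular vectors with singular value above $\eta$ from the mode-$i$ unfoldings of $R_0$ and of all $Y_{t,B}$ with $i\in B$. There are at most $2\lambda^b\eta^{-2}$ of them. Let $Q_i$ be the projection onto their orthogonal complement. Write $Q$ for the operation that applies $Q_i$ to each mode $i$ of a tensor.

The tensors $QR_0$ and $QY_{t,B}$ are $\eta$-spread. Since $R$ is $\lambda^{-K_b}$-spread,
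\[
\|R-QR\|_F\le\sum_i\|(I-Q_i)R_{(i)}\|_F\le b\sqrt{2\lambda^b}\,\eta^{-1}\lambda^{-K_b}\le\lambda^{-b/2}.
\]
Hence $\|R-QR\|_L\le1$, and we put $R-QR$ in $\cF$. Apply $Q$ to \eqref{eq:greedy}, and include the tests that the induction hypothesis provides for every $QY_{t,B}$. Under \eqref{eq:tests}, the products contribute $O(\alpha^b\tau)$ by \eqref{eq:cost}.

It remains to treat $S=QR_0$. It is $\eta$-spread, has $\|S\|_F\le1$, and satisfies
\begin{equation}\label{eq:invariant}
\lambda^{|\cP|/2}\|S\|_\cP\lesssim\tau
\end{equation}
for every partition that is not special. For ordinary partitions this comes from Step 1. For the one-block partition it holds because $q\ge1$. A partition with a singleton has $\|S\|_\cP\le\eta$. If $b\not\equiv2\pmod3$, there is no special partition, and we finish by putting $S$ in $\cF$.

\emph{Step 3: special partitions.} Let $b=3q+2$. We go through the pairs $B$ of modes one at a time. Take the singular value decomposition $S=\sum_c\sigma_cE_c\otimes F_c$ across $B$ and its complement. Let $S'$ consist of the terms with $\sigma_c>\lambda^{-1/2}$. From now on $c$ ranges over these terms, of which there are at most $\lambda$. For each sign vector $\epsilon$ put
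\[
F_\epsilon=\sum_c\epsilon_c\sigma_cF_c .
\]
Add the $E_c$ to $\cE$, and add the at most $2^\lambda\le n$ tensors $F_\epsilon$ to $\cF$.

We claim that $\|F_\epsilon\|_L\lesssim\tau$. Let $\cP'$ be a partition of the complement of $B$. If it consists of $q$ triples, use $\|F_\epsilon\|_F\le1$. Otherwise $\cP'\cup\{B\}$ is not special. Since $F_\epsilon$ is the contraction of $S$ with $\sum_c\epsilon_cE_c$, we have $\|F_\epsilon\|_{\cP'}\le\sqrt\lambda\,\|S\|_{\cP'\cup\{B\}}$, and \eqref{eq:invariant} proves the claim. Under \eqref{eq:tests} it follows that
\[
|S'(x)|\le\max_c|E_c(x)|\,\max_\epsilon|F_\epsilon(x)|\lesssim\alpha^2\tau .
\]

Now replace $S$ by $S-S'$. This can be done by an orthogonal projection acting on the modes in $B$, and equally by one acting on the other modes. So $S$ remains $\eta$-spread, with Frobenius norm at most one. If $B$ lies within one block of $\cP$, then $\|S\|_\cP$ does not increase.

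If $\cP$ separates the two modes of $B$, merge its blocks into two sets that still separate them. The corresponding unfolding of $E_c\otimes F_c$ is a Kronecker product. Moreover, $\sigma_cE_c$ is the contraction of an $\eta$-spread tensor with $F_c$. Hence
\[
\|S'\|_\cP\le\sum_c\|\sigma_cE_c\|_\op\le\lambda\eta\le\lambda^{-b/2}.
\]
Thus every instance of \eqref{eq:invariant} survives the replacement, with its constant increased by at most one.

After the replacement, \eqref{eq:invariant} also holds for the special partitions whose pair is $B$. Indeed, they have $q+1$ blocks and norm at most $\lambda^{-1/2}$. Once all pairs have been treated, $\|S\|_L\lesssim\tau$, and we put $S$ in $\cF$. The sizes of both families are as stated.
\end{proof}

\subsection{The upper bound}\label{sub:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For bounded $n$ the estimate $\Gamma_\OG(\T)\le n^{k/2}$ suffices. Let $n$ be large and $\|\T\|_F=1$.

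\emph{Step 1: reduction to spread tensors.} Put $K=\max_bK_b$ and $D_j=\lambda^{(k+2K)^j}$. The matrix $\T_{(i)}\T_{(i)}^\top$ has trace one. Split $\R^{n_i}$ into its spectral subspaces $V_{i,0},\dots,V_{i,k+2}$ for the intervals
\[
(D_0^{-1},1],\quad(D_1^{-1},D_0^{-1}],\quad\dots,\quad(D_{k+1}^{-1},D_k^{-1}],\quad[0,D_{k+1}^{-1}].
\]
We call a nonzero $V_{i,j}$ a \emph{layer} of level $j$. Its dimension is at most $D_j$ when $j\le k+1$. We will draw an orthogonal basis $X_v$ for each layer $v$, one layer at a time, in increasing order of level. The squared lengths of its vectors will not exceed the dimension of $v$.

Consider a choice of one layer $V_{i,j_i}$ for every mode. Some $h\in\{1,\dots,k+1\}$ differs from all the $j_i$. Fix such an $h$, and call mode $i$ \emph{low} if $j_i<h$ and \emph{high} otherwise. Restrict $\T$ to the chosen layers, and contract each low mode with a basis vector of its layer. We call the result $R$ a \emph{slice}. There are $\lambda^{O(1)}$ slices in total. Every high mode $i$ satisfies
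\begin{equation}\label{eq:gap}
\|R_{(i)}\|_\op\le D_{h-1}^{k/2}D_h^{-1/2}\le\lambda^{-K}.
\end{equation}

If $R$ has order at least two, apply Lemma~\ref{lem:structure} to $R/\max(1,\|R\|_F)$. If it has order one, then $\|R\|_L\le1$, and we use $R$ itself as a tensor test. Let $\cE$ and $\cF$ collect all these tests. Then $|\cF|\le n^2$, and $|\cE|\le\Lambda$ for a fixed positive power $\Lambda$ of $\lambda$. All auxiliary choices are made measurably.

The tests from a slice are known once the levels below $h$ have been drawn, and they involve only levels above $h$. In particular, \emph{every test involving a layer is known before that layer is drawn}.

\emph{Step 2: drawing the bases.} Put $\kappa=\Lambda^2\lambda^6$. On reaching a layer $v$, form $\rho_v=\sum E_{(v)}E_{(v)}^\top$, summed over the matrices $E\in\cE$ that involve $v$. Use an eigenbasis of $\rho_v$, in decreasing order of eigenvalue, as coordinates on $v$. Since $\tr\rho_v\le\Lambda$,
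\begin{equation}\label{eq:rho}
\rho_v\preceq\Lambda\Delta .
\end{equation}

Let $E\in\cE$ have its rows in an earlier layer $u$ and its columns in $v$. Write $E=E'+E''$, where $E''$ keeps the entries $E_{st}$ with $s>\kappa t$. By \eqref{eq:rho} for $u$, we have $\|(I-P_{\kappa t})E\|_\op^2\le\Lambda/(\kappa t)$. Summing over columns gives
\begin{equation}\label{eq:band}
\|E''\|_F^2\le\sum_{t\le n}\frac\Lambda{\kappa t}\le\frac{2\lambda\Lambda}\kappa .
\end{equation}

Each earlier layer $u$ already carries a set $Y_u$ from Lemma~\ref{lem:forest}. Taking all such matrices $E$, define
\[
\cA_v=\big\{(E')^\top x/(2\mu):\ x\in Y_u,\ \|(E')^\top x\|\le2\mu\big\}.
\]
The vector $P_t(E')^\top x$ depends only on $P_{\kappa t}x$. Property (c) thus gives $|P_t\cA_v|\le\Lambda\kappa^3\lambda^5t$. Apply Lemma~\ref{lem:forest} with $\kappa'=\Lambda\kappa^3\lambda^5$ to obtain $Y_v$ and the projection $\Pi_v$. Complete $Y_v$ to $X_v$ by adding a uniform basis of $Y_v^\perp$.

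We have $w(X_v)\lesssim\mu$. Allowing repetitions and zeros, $X_v$ has a list of length $2\dim v$ whose members are dominated conditionally on the earlier layers.

\emph{Step 3: a good outcome.} To each $E\in\cE$ from a layer $u$ to a later layer $v$, associate the three \emph{error matrices} $E''$, $\Pi_uE$ and $E\Pi_v$. With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(A)] Both conclusions of Lemma~\ref{lem:forest}(d) hold in every layer.
\item[(B)] Every slice $R$ of order $b\ge0$ has $\|R\|_F\lesssim\mu^{k-b}$.
\item[(C)] $|S(x)|\lesssim\|S\|_L$ for every $S\in\cE\cup\cF$ and every tuple $x$ of basis vectors from its layers.
\item[(D)] $|\langle A^\top x,y\rangle|\lesssim\sqrt\lambda\,\|A^\top x\|$ for every error matrix $A$ and all $x\in X_u$, $y\in X_v$.
\item[(E)] In each layer $u$, the vectors $x\in Y_u$ with $\|E^\top x\|>\mu$ for some $E$ starting at $u$ have total weight at most $\lambda^{-3}$.
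\end{enumerate}
Statement (A) holds because the number of layers is bounded. Statements (B) and (C) follow from parts (ii) and (i) of Lemma~\ref{lem:tails}, by union bounds over $\lambda^{O(1)}$ and $n^{O(1)}$ events respectively.

For the first two error matrices, $A^\top x$ is known before $v$ is drawn, so Lemma~\ref{lem:tails}(i) gives (D). For $A=E\Pi_v$, the inner product vanishes when $y\in Y_v$. For the other $y$ we apply the same bound conditionally on $Y_v$. Finally, the weight in (E) has negligible expectation by Lemma~\ref{lem:forest}(b) and Lemma~\ref{lem:tails}(iii). Fix an outcome satisfying (A)--(E).

\emph{Step 4: shortening a few vectors.} Call $x\in X_u$ \emph{bad} if it is counted in (E), or if $\|A^\top x\|>1/\lambda$ for some error matrix $A$ starting at $u$. By (A) and \eqref{eq:rho}, both $\|\Pi_uE\|_F^2$ and $\|E\Pi_v\|_F^2$ are at most $\Lambda/\kappa$. By \eqref{eq:parseval} and \eqref{eq:band}, the bad vectors of a layer have weight at most
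\[
\lambda^{-3}+\Lambda\lambda^2\cdot\frac{4\lambda\Lambda}\kappa=5\lambda^{-3}.
\]

Let $E$ join $u$ to $v$, let $x\in X_u$ not be bad, and let $y\in X_v$. If $x\notin Y_u$, then $E(x,y)=(\Pi_uE)(x,y)$. If $y\notin Y_v$, then $E(x,y)=(E\Pi_v)(x,y)$. In both cases (D) gives $|E(x,y)|\le1$.

In the remaining case $x\in Y_u$ and $y\in Y_v$. Then $\|(E')^\top x\|\le\mu+1/\lambda$, so $(E')^\top x/(2\mu)\in\cA_v$. By (A) and (D),
\[
|E(x,y)|\le|E'(x,y)|+|E''(x,y)|\le2\mu^2+1 .
\]
For bad $x$, statement (C) still gives $|E(x,y)|\lesssim\|E\|_L\le\lambda$.

Divide every bad vector by $\lambda$. The weight of a layer increases by at most $5/\lambda$, and no contraction increases in absolute value. All tests \eqref{eq:tests} now hold with $\alpha=3\mu^2$. By (B) and Lemma~\ref{lem:structure}, a slice of order $b$ takes values of size
\[
O\big(\mu^{k-b}\mu^{2b}\lambda^{\lfloor b/3\rfloor/2}\big)=O\big(\mu^{2k}\lambda^{\lfloor k/3\rfloor/2}\big)
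\]
on the resulting basis vectors. The same bound holds for $b=0$ by (B), and for $b=1$ by (C).

For each mode, the union of the bases of its layers is an orthogonal basis of weight $O(\mu)$. Every value of $\T$ on these bases is a value of a slice multiplied by a number in $(0,1]$. Corollary~\ref{cor:weight} gives $\Gamma_\OG(\T)\lesssim\mu^{5k/2}\lambda^{\lfloor k/3\rfloor/2}$.
\end{proof}

\subsection{Third-order tensors}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $k=3$]
Again let $n$ be large and $\|\T\|_F=1$. Use the layers of Section~\ref{sub:upper}, but give them independent uniform bases. Divide each vector $x$ of mode $i$ by $\max(1,\|\T_{(i)}^\top x\|)$. The vectors remain symmetric and dominated. The weight of each mode increases by at most $\|\T\|_F^2=1$, so it is bounded.

A slice with at most one low mode has Frobenius norm at most one. Every partition of two or three modes into at least two blocks contains a singleton. Hence \eqref{eq:gap} gives $\|R\|_L\le\sqrt\lambda$ for these slices. It gives $\|R\|_L\le1$ for slices with two low modes. By Lemma~\ref{lem:tails}(i), all values of these slices are $O(\sqrt\lambda)$ with probability $1-o(1)$. By Lemma~\ref{lem:tails}(ii), all slices with three low modes are $O(\mu^3)$ with probability $1-o(1)$. Apply Corollary~\ref{cor:weight}.
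\end{proof}

\subsection{The lower bound}
The special linear group is not compact. We therefore first show that only matrices of polynomial norm can make a Gaussian tensor small, and then use a net.

\begin{lemma}[Gaussian tensors]\label{lem:lower}
Let $b\in\{3,4,5\}$, and let $Z$ have order $b$, side length $n$ and independent standard Gaussian entries. With probability $1-o(1)$, we have $\|Z\|_F\le2n^{b/2}$ and
\[
\Big\|\prod_iZG_i\Big\|_\infty>\sqrt{\log n}\qquad\text{for all }G_1,\dots,G_b\in\SLG(n).
\]
\end{lemma}

\begin{proof}
The Frobenius bound follows from the law of large numbers, and we use it in both net approximations below.

Put $m=\lceil3n/4\rceil$. Let $\delta(M)$ be the Frobenius distance from an $n\times n$ matrix $M$ to the matrices of rank less than $m$. For standard Gaussian $M$, the singular values of $M/\sqrt n$ have the limiting quarter-circle distribution on $[0,2]$ \cite{mp}. Hence $\E\delta(M)\ge cn$ for a constant $c>0$. Since $\delta$ is $1$-Lipschitz, Gaussian concentration gives $\Pr(\delta(M)<cn/2)\le e^{-c^2n^2/8}$.

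Contracting $b-2$ modes of $Z$ with fixed unit vectors produces a standard Gaussian matrix. Nets of mesh $n^{-b}$ on the spheres contain $e^{O(n\log n)}$ tuples. So, with probability $1-o(1)$, every such contraction $M$, for every choice of modes and unit vectors, has $\delta(M)\ge cn/3$. In particular,
\begin{equation}\label{eq:sv}
\sigma_m(M)\ge\delta(M)/\sqrt n\ge1 .
\end{equation}

Suppose that $\|\prod_iZG_i\|_\infty\le\sqrt\lambda$. Let $\beta=\max_i\|G_i\|_\op$, and relabel so that $\beta=\|G_1\|_\op$. Contract the first $b-2$ modes of $\prod_iZG_i$ with top left singular vectors of the $G_i$. The result is
\[
\Big(\prod_{i\le b-2}\|G_i\|_\op\Big)G_{b-1}MG_b^\top ,
\]
where $M$ satisfies \eqref{eq:sv}. Since $\det G_i=1$, we have $\|G_i\|_\op\ge1$, and the product of the $m$ smallest singular values of $G_i$ is at least $\beta^{-(n-m)}$. Taking $m$th exterior powers gives
\[
\|G_{b-1}MG_b^\top\|_\op\ge\beta^{-2(n-m)/m}\ge\beta^{-2/3}.
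\]
Thus $\beta^{1/3}\le\|\prod_iZG_i\|_F\le\sqrt\lambda\,n^{b/2}$, and so $\beta\le n^9$.

The set $\{G\in\SLG(n):\|G\|_\op\le n^9\}$ contains an $n^{-50}$-net in operator norm with $e^{O(n^2\log n)}$ points. Replacing each $G_i$ by a nearest net point changes the entries of $\prod_iZG_i$ by at most $2b\,n^{-50+9(b-1)+b/2}\le1$.

Fix a tuple from the net. Its Kronecker product has determinant one. Write it as $AQ$, with $A$ lower triangular with positive diagonal and $Q$ orthogonal. Let $F(t)=\Pr(|\xi|\le t)$ for a standard normal $\xi$. An interval of given length has greatest Gaussian measure when centered. Exposing the coordinates of $Q\operatorname{vec}(Z)$ in order therefore gives
\[
\Pr\Big(\Big\|\prod_iZG_i\Big\|_\infty\le t\Big)\le\prod_jF(t/A_{jj})\le F(t)^{n^b}.
\]
The last step uses $\prod_jA_{jj}=1$ and the concavity of $s\mapsto\log F(e^s)$. This concavity holds because $\log|\xi|$ has a log-concave density, proportional to $\exp(s-e^{2s}/2)$.

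For $t=\sqrt\lambda+1$ we have $1-F(t)\ge n^{-3/4}$. The probability is then at most $\exp(-n^{9/4})$, and a union bound over the net finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $k\ge3$. Divide the modes into $q$ groups with sizes in $\{3,4,5\}$. On each group take a tensor satisfying the conclusions of Lemma~\ref{lem:lower}, and let $\T$ be their outer product. The Frobenius and maximum norms are multiplicative under outer products. Hence $\rms(\T)\le2^q$, while every tensor in the special linear orbit of $\T$ has maximum norm at least $\lambda^{q/2}$.
\end{proof}

\section{Data Normalization}\label{sec:normal}

Special linear matrices can change the Frobenius norm of a tensor. The natural reference value for this group is therefore
\[
\capa(\T)=\inf_{G_i\in\SLG(n_i)}\Big\|\prod_i\T G_i\Big\|_F ,
\]
the geodesically convex minimization problem of Kempf and Ness \cite{kn}. Theorem~\ref{thm:main} determines how well it approximates the maximum-norm problem \eqref{eq:goo}.

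\begin{corollary}
Fix $k\ge2$. Every real tensor of order $k$ with $N$ entries and side lengths at most $n$, where $n\ge16$, satisfies
\[
\frac{\capa(\T)}{\sqrt N}\le\inf_{G_i\in\SLG(n_i)}\Big\|\prod_i\T G_i\Big\|_\infty
\le C_k(\log n)^{\lfloor k/3\rfloor/2}(\log\log n)^{3k}\,\frac{\capa(\T)}{\sqrt N}.
\]
The exponent of $\log n$ cannot be lowered.
\end{corollary}
\begin{proof}
The left inequality follows from $\|\cdot\|_\infty\ge\rms$. For the right one, apply Theorem~\ref{thm:main}(i) to points of the orbit whose Frobenius norms approach $\capa(\T)$. The tensors of Theorem~\ref{thm:main}(iii) satisfy $0<\capa(\T)\le\|\T\|_F$, which proves the last assertion.
\end{proof}

\begin{example}[Random rotations]
Let $\T=e_1\otimes\cdots\otimes e_1$ have side length $n$. Sending $e_1$ to the constant unit vector in each mode shows that $\Gamma_\OG(\T)=1$. Independent uniformly random rotations instead produce an outer product of $k$ random unit vectors. With probability $1-o(1)$, its largest absolute entry is $(1+o(1))(2\log n)^{k/2}\rms(\T)$. Together with Lemma~\ref{lem:tails}(i), this gives the first row of exponents in Table~\ref{tab:exp}.
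\end{example}

\section{Related work}\label{sec:related}

The closest result we know concerns a single rotation. In \cite{gram}, a matrix $A$ with $d$ rows, columns of length at most one and a Bessel-type bound $L\ge1$ is rotated so that $\|QA\|_\infty\le C\sqrt{\log(2L)/d}$. Related recent work solves Olevskii's problem on Gram matrices \cite{lty} and constructs uniformly bounded orthonormal bases of homogeneous polynomials \cite{gfr,wzz}. Theorem~\ref{thm:main} chooses $k$ interacting bases and makes no spectral assumption on the tensor. Its matrix case is a short consequence of the pair-rotation lemma. We know of no earlier determination of the exponent for higher orders.

Several ingredients of the proof have established sources. Forming orthogonal vectors from signed sums along a binary tree is Olevskii's Haar-matrix construction \cite{olevskii}, also used by Bourgain \cite{bourgain}. Meeting many linear constraints without the logarithmic loss of a union bound goes back to Spencer \cite{spencer} and Gluskin \cite{gluskin}. Freezing constraints during a Gaussian walk is the method of Lovett and Meka \cite{lm}. The greedy step of Lemma~\ref{lem:structure} follows Frieze and Kannan \cite{fk}, with thresholds chosen to match Lata\l a's norms \cite{latala}.

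In applications, random orthogonal transformations on both sides of a matrix are used to remove large entries before quantization \cite{quip}. Theorem~\ref{thm:main} describes, in the worst case, what transformations adapted to the data can gain over this procedure and its tensor analogue.

\section{Conclusion}\label{sec:conclusion}

For real tensors of fixed order $k$ and side length $n$, the worst-case ratio between the optimum of GOO in the maximum norm and the root mean square is $(\log n)^{\lfloor k/3\rfloor/2+o(1)}$. This holds for both the orthogonal and the special linear group. For orders two and three the ratio is determined up to a constant factor.

For $k\ge4$ we do not know whether the powers of $\log\log n$ can be removed. Our proof establishes existence and does not give a polynomial-time algorithm for general $k$, because the greedy step maximizes multilinear forms.

\begin{thebibliography}{99}\small
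\bibitem{bourgain} J. Bourgain, \emph{On uniformly bounded basis in spaces of holomorphic functions}, arXiv:1506.05694.
\bibitem{quip} J. Chee, Y. Cai, V. Kuleshov, and C. De Sa, \emph{QuIP: 2-bit quantization of large language models with guarantees}, arXiv:2307.13304.
\bibitem{fk} A. Frieze and R. Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica, 19 (1999), pp.~175--220.
\bibitem{gluskin} E. D. Gluskin, \emph{Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces}, Math. USSR-Sb., 64 (1989), pp.~85--96.
\bibitem{gfr} F. Gon\c calves, J. P. Ferreira, and M. Radziwi\l\l, \emph{Uniformly bounded orthonormal bases of homogeneous polynomials on the complex sphere}, arXiv:2610.14160.
\bibitem{harge} G. Harg\'e, \emph{A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces}, Probab. Theory Related Fields, 130 (2004), pp.~415--440.
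\bibitem{kn} G. Kempf and L. Ness, \emph{The length of vectors in representation spaces}, in Algebraic Geometry, Lecture Notes in Math. 732, Springer, 1979, pp.~233--243.
\bibitem{latala} R. Lata\l a, \emph{Estimates of moments and tails of Gaussian chaoses}, Ann. Probab., 34 (2006), pp.~2315--2331.
\bibitem{lty} L. Liehr, M. A. Taylor, and P. Yu, \emph{Grothendieck's theorem for Bessel sequences}, arXiv:2608.12280.
\bibitem{lm} S. Lovett and R. Meka, \emph{Constructive discrepancy minimization by walking on the edges}, SIAM J. Comput., 44 (2015), pp.~1573--1582.
\bibitem{mp} V. A. Marchenko and L. A. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb., 1 (1967), pp.~457--483.
\bibitem{olevskii} A. M. Olevskii, \emph{Fourier Series with Respect to General Orthogonal Systems}, Springer, 1975.
\bibitem{gram} \emph{On the realization of the Gram matrices by systems of uniformly bounded functions}, preprint, arXiv:2612.49548.
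\bibitem{sidak} Z. \v Sid\'ak, \emph{Rectangular confidence regions for the means of multivariate normal distributions}, J. Amer. Statist. Assoc., 62 (1967), pp.~626--633.
\bibitem{spencer} J. Spencer, \emph{Six standard deviations suffice}, Trans. Amer. Math. Soc., 289 (1985), pp.~679--706.
\bibitem{wzz} P. Wang, F. Zhang, and Z. Zhu, \emph{Rudin's problem on uniformly bounded homogeneous orthonormal bases}, arXiv:2610.29946.
\bibitem{goo} S. Zhou, Z. Zhang, and X. Feng, \emph{Group orbit optimization: A unified approach to data normalization}, arXiv:1410.0868.
\end{thebibliography}

\end{document}
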